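# Rare events and the cost of nested simulation for optimal stopping under dynamic monetary utility functionals

Claude

*Autonomous unpublished manuscript*

**Keywords:** monetary utility functionals, optimal stopping, nested simulation, rare events, complexity

**AMS Subject Classification:** 60G40, 65C05, 68Q25, 91G70

## Abstract

We study the cost of solving a bounded stopping problem with $T$ periods to accuracy $\varepsilon$ by simulation on an arbitrary state space. The dynamic monetary utility functional is obtained by iterating a generator that is law invariant, translation invariant and $L^1$-Lipschitz on bounded sets. Neither convexity nor smoothness is assumed. We prove that non-adaptive nested simulation has quasi-polynomial cost in $T$ and $1/\varepsilon$, for every bound on the rewards, if and only if, for every such bound, an event that changes the functional by $\varepsilon$ has at least inverse quasi-polynomial probability. For convex or concave generators the criterion reduces to a one-period inequality, and the lower bound extends to adaptive algorithms. An example shows that quasi-polynomial cannot be replaced by polynomial.

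## 1 Introduction

Krätschmer and Schoenmakers [13] extended policy iteration, martingale duality and consumption bounds from conditional expectations to dynamic monetary utility (DMU) functionals, which need not be convex. Their aim was a generic numerical treatment of the resulting stopping problems. Their algorithms presuppose that the functional itself can be evaluated by simulation (assumption v) in their Section 8), and their analysis is left open. This raises a basic question: for which DMU functionals can simulation solve the stopping problem without a cost that is exponential in the dimension or in the number of dates?

Random trees [4], [11] are insensitive to the dimension but exponential in $T$. The iterations in [12], [5] and [3] are exact after about $T$ levels of nesting, and the estimators in [21] and [19] address the dependence on $\varepsilon$ for a fixed number of stages. For the ordinary expectation, Goldberg and Chen [8] obtained cost $T^{O(1/\varepsilon)}$ at fixed $\varepsilon$. Duality methods for subadditive functionals are developed in [15]. For finite state spaces, [6] and [17] give sample complexity bounds under iterated average value at risk and optimized certainty equivalents. None of these works identifies the functionals that can be treated on general state spaces.

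We answer the question for iterated generators that are law invariant, translation invariant and $L^1$-Lipschitz on bounded sets. One obstacle is evident. If changing a payoff on an event of probability $e^{-R}$ changes its utility by $3\varepsilon$, then a simulation whose design is fixed in advance needs about $e^R$ samples. Our main result, Theorem 5.2, says that up to quasi-polynomial factors there is no other obstacle. The stopping problem can be solved with
$$(2T/\varepsilon)^{C(1+R)^6\log(2/\varepsilon)}$$
simulated transitions, where $R$ is the worst such exponent for a proportionally larger payoff range and a polynomially finer accuracy. Thus a continuity property of the functional, which mentions neither stopping nor computation, determines whether nested simulation is quasi-polynomial.

For convex or concave generators we replace $R$ by an explicit index of risk aversion, and the lower bound then holds for adaptive algorithms too (Theorem 6.2). Without convexity that index can be misleading (Example 6.4). Theorem 7.1 shows that the factor $\log(1/\varepsilon)$ in the exponent cannot be removed.

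The proof first converts insensitivity to rare events into a Lyapunov function for the linearizations of the generator. It then uses this function to show that a new iteration of upper bounds contracts geometrically. We borrow Hellinger sums from the theory of contiguity [9], the slicing of quadratic variation from BMO theory [10], the iteration of supersolutions from [5], and consumption processes from [1]. The random walk in Section 6 is in the spirit of [14].

Section 2 fixes the setting. Section 3 constructs the Lyapunov function, Section 4 analyses the iteration, and Section 5 proves the main result. Section 6 treats convex and concave generators, and Section 7 rules out polynomial cost. Two technical proofs are collected in Appendix A.

## 2 Dynamic monetary utility functionals and their simulation

Let $\rho$ be a real functional of bounded random variables on an atomless probability space, depending only on their laws. We assume throughout:

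**(A1)** $\rho$ is monotone, $\rho(0)=0$, and $\rho(X+c)=\rho(X)+c$ for $c\in\mathbb R$.

**(A2)** For each $b$ there is $K_b\ge1$ such that $|\rho(X)-\rho(X')|\le K_bE|X-X'|$ whenever $|X|,|X'|\le b$.

A **problem** consists of a Markov chain $S_0,\dots,S_T$ on standard Borel spaces, with $S_0$ deterministic, and rewards $Z_t=z_t(S_t)\in[0,b]$. The state may contain the whole history. Let $(\mathcal F_t)$ be the filtration of the chain. Let $\Psi_t(X)$ be $\rho$ applied to the conditional law of $X$ given $\mathcal F_t$, and put $\Phi_T=\mathrm{id}$ and $\Phi_t=\Psi_t\circ\Phi_{t+1}$.

Then $\Phi$ is a regular, recursive and conditionally translation invariant DMU functional. By [13, Theorem 3.3], $Y_t^*=\operatorname{ess\,sup}_{\tau\ge t}\Phi_t(Z_\tau)$ satisfies
$$Y_T^*=Z_T,\qquad Y_t^*=Z_t\vee\Psi_t(Y^*_{t+1}).$$
If $Z_t=0$ for $t<T$, then $Y_0^*=\Phi_0(Z_T)$. So evaluating $\Phi$ is a special case of stopping.

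**Definition 2.1** *An algorithm knows $\rho,T,b,\varepsilon$ and receives $S_0,Z_0$. It learns about the problem only through **calls**. A call selects a state obtained earlier and returns an independent successor with its reward. The algorithm is a **nested simulation scheme** if the tree of calls is chosen, possibly at random, independently of the answers.*

*We write $N_b(T,\varepsilon)$ for the least number of calls with which such a scheme returns $Y_0^*$ within $\varepsilon$, with probability at least $2/3$, for every problem. The corresponding number for arbitrary algorithms is $N_b^{\rm ad}(T,\varepsilon)\le N_b(T,\varepsilon)$.*

**Definition 2.2** *The **rare event index** is*
$$R_b(T,\varepsilon)=\sup\big\{-\log P(\xi\ne\xi'):\ |\Phi_0(\xi)-\Phi_0(\xi')|\ge\varepsilon\big\},$$
*where the supremum is over finite chains with $T$ periods and terminal rewards $\xi,\xi'\in[0,b]$.*

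We take $b\ge1$ and $0<\varepsilon\le1/3$. Passing to $\rho(bX)/b$ reduces everything to $b=1$, which we assume unless stated otherwise. We put $K=K_4$. The letter $C$ denotes constants that depend only on $K$ and may change from line to line.

## 3 From rare events to a Lyapunov function

Put $\gamma=\varepsilon/(6T)$. Fix an integer $n$ with $2\le n\le(2T/\varepsilon)^C$ and
$$2n^T\exp(-2n\gamma^2/K^2)\le1/6. \tag{1}$$
We work on the $n$-ary tree of depth $T$ with uniform transition probabilities $P$. A vector $x\in\mathbb R^n$ is viewed as a random variable with $n$ equally likely values. This defines $Ex$, $\operatorname{Var}x$ and $\rho_n(x):=\rho(x)$. Functions act on vectors coordinatewise, and $\operatorname{osc}x=\max x_i-\min x_i$.

Call $\psi\in C^1(\mathbb R^n)$ **admissible** if it satisfies (A1), $|\psi-\rho_n|\le2\gamma$, and $n\,\partial_i\psi(x)\le K$ whenever $\operatorname{osc}x\le2$. Its gradient $q(x)$ is then a probability vector. Set
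$$H(x)=E(nq(x)-1)^2,\qquad \mathcal X=\{x:\ \operatorname{osc}x\le2,\ \psi(x)=0\}\subset[-2,2]^n .$$
By Cauchy–Schwarz,
$$|\langle q(x),u\rangle-Eu|\le\sqrt{H(x)\operatorname{Var}u}. \tag{2}$$

Fix a smooth probability density $\chi$ supported in $[-1,1]$, and let $\zeta$ have independent coordinates with this density. The function
$$\psi(x)=\mathbb E\rho_n(x+\gamma\zeta)-\mathbb E\rho_n(\gamma\zeta) \tag{3}$$
is admissible. Its second derivatives are bounded by $C/\gamma$. Hence, with $\Lambda=Cn^2/\gamma$,
$$|\psi(x+u)-\psi(x)-\langle q(x),u\rangle|\le\Lambda\|u\|_\infty^2 .$$

The central condition, for a number $\beta\ge1$, is the following.

**(L$_\beta$)** There is a continuous $f:\mathbb R\to[0,\beta]$ such that
$$\langle q(x),f(y+x)\rangle+H(x)\le f(y)+\beta/T\qquad\text{for }|y|\le8,\ x\in\mathcal X. \tag{4}$$

**Lemma 3.1** *Let $\theta=1/(8\Lambda T)$ and $R=R_{24}(T,\theta/8)$. The function (3) satisfies (L$_\beta$) with $\beta=16K(R+3)$.*

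**Proof:** A *strategy* consists of a starting value $M_0$ and a vector $x\in\mathcal X$ at each non-terminal node. It defines a process $M$ which moves by $x_i$ along the $i$-th edge. We require $|M|\le11$. Let $Q$ be the measure with transition probabilities $q(x)$.

*Step 1: for every set $\Gamma$ of leaves, $Q(\Gamma)\ge1/4$ implies $P(\Gamma)\ge e^{-R}$.*

Put $e_t=\theta Q(\Gamma|\mathcal F_t)-\Lambda\theta^2(T-t)$. At each node, $\psi(x+e_{t+1})-\psi(x)\ge e_t$. By (3) we can therefore choose at each node some $\zeta\in[-1,1]^n$ with
$$\rho_n(x+\gamma\zeta+e_{t+1})-\rho_n(x+\gamma\zeta)\ge e_t .$$
Let $M'$ start at $M_0$ and have increments $x+\gamma\zeta-\rho_n(x+\gamma\zeta)$. Then $|M'-M|\le4\gamma T\le2/3$. Backward induction gives $\Phi_t(M_T')=M_t'$ and $\Phi_t(M_T'+\theta1_\Gamma)\ge M_t'+e_t$.

Now $e_0\ge\theta/8$, and both payoffs lie in $[-12,12]$. The claim follows from Definition 2.2.

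*Step 2: every strategy satisfies $E_Q\sum_tH(x_t)\le\beta$.*

Let $h(x)=1-\sum_i\sqrt{q_i(x)/n}\in[0,1]$. Since $nq_i\le K$, we have $H\le8Kh$. Write $\Sigma=\sum_th(x_t)$, and $D=P/Q$ on the leaves charged by $Q$. From $(1-h)e^h\le1$ we obtain $E_Q[\sqrt D\,e^{\Sigma}]\le1$.

Suppose that $Q(\Sigma>R+2)\ge1/2$. The set $\Gamma$ of charged leaves with $\Sigma>R+2$ and $\sqrt De^\Sigma\le4$ then has $Q(\Gamma)\ge1/4$ and $P(\Gamma)\le16e^{-2R-4}<e^{-R}$. This contradicts Step 1.

Let $s\le T$ be the supremum of $E_Q\Sigma$ over all strategies. After the partial sum first exceeds $R+2$, what remains is again a strategy, padded with $x=0$. Hence $s\le R+3+s/2$, which proves the claim.

*Step 3.* Let $\mathcal X_0$ be countable and dense in $\mathcal X$. Put $f_0=0$ and
$$f_{j+1}(y)=1_{\{|y|\le9\}}\sup_{x\in\mathcal X_0}\big[H(x)+\langle q(x),f_j(y+x)\rangle\big].$$
These functions are Borel, and Step 2 gives $0\le f_j\le\beta$ for $j\le T$. Their average $T^{-1}\sum_{j<T}f_j$ satisfies (4) for $|y|\le9$ and $x\in\mathcal X_0$. Its convolution with $\chi$ satisfies (4) for $|y|\le8$, and by continuity for all $x\in\mathcal X$. ■

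Condition (L$_\beta$) controls only $H$, which may change abruptly when $x$ is perturbed. The next lemma, proved in Appendix A, passes to the more stable quantity
$$\nu(x)=\operatorname{Var}x+1/T .$$

**Lemma 3.2** *If an admissible $\psi$ satisfies (L$_\beta$), then the following hold with $\kappa=C\beta^2\ge1$.*

**(H1)** *$H(x)\le\kappa^2\nu(x)$ whenever $\operatorname{osc}x\le2$.*

**(H2)** *There is $w\in C^1(\mathbb R)$ with $|w|,|w'|\le1$ such that, for $x\in[-\frac12,\frac32]^n$,*
$$\langle q(x),w(x)\rangle\le w(\psi(x))-\operatorname{Var}(x)/\kappa+1/T .$$

## 4 Iterative construction of upper bounds

Throughout this section $\psi$ is admissible and satisfies (H1) and (H2). The process $Z$ on the tree takes values in $[0,1]$, and we define
$$Y_T=Z_T,\qquad Y_t=Z_t\vee\psi(Y_{t+1}).$$
Here $Y_{t+1}$ stands for the vector of values at the children of the current node.

For $0\le\delta\le1/4$, let $G_\delta$ solve $\partial_\delta G_\delta=-w(G_\delta)$ with $G_0=\mathrm{id}$. Then $|G_\delta(y)-y|\le\delta$ and $e^{-\delta}\le G_\delta'\le e^\delta$.

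**Lemma 4.1** *(i) For $x\in[-\frac14,\frac54]^n$, $p\in[0,1]^n$ and $0<s\le1/(8\kappa)$,*
$$\pm\big[\psi(x\pm sp^2)-\psi(x)\big]\ge s\big[(Ep)^2-2\kappa^2\nu(x)\big].$$
*(ii) For $x\in[0,1]^n$,*
$$\psi(G_\delta(x))\ge G_\delta(\psi(x))+\delta\Big(\frac{\operatorname{Var}x}{4\kappa}-\frac2T\Big).$$

**Proof:** (i) Let $u=\pm sp^2$, so that $\operatorname{Var}u\le4s^2\operatorname{Var}p$. Integrate (2) along the segment from $x$ to $x+u$ and use (H1):
$$|\psi(x+u)-\psi(x)-Eu|\le\kappa\sqrt{\nu(x)\operatorname{Var}u}+\kappa\operatorname{Var}u\le2\kappa^2s\nu(x)+s\operatorname{Var}p .$$
The claim follows from $Ep^2=(Ep)^2+\operatorname{Var}p$.

(ii) Let $\Delta(r)=\psi(G_r(x))-G_r(\psi(x))$. By (H2),
$$\Delta'(r)\ge\alpha(r)\Delta(r)+\operatorname{Var}(G_r(x))/\kappa-1/T$$
with $|\alpha|\le1$. Moreover $\operatorname{Var}G_r(x)\ge e^{-2r}\operatorname{Var}x$. Therefore $\Delta(\delta)\ge\delta(e^{-3\delta}\operatorname{Var}(x)/\kappa-e^\delta/T)$. ■

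Call $V$ a **supersolution** if $Z\le V\le1$, $V_T=Z_T$, and $V_t\ge\psi(V_{t+1})$ for $t<T$. Every supersolution dominates $Y$.

We now define one improvement step at a scale $\delta\in(0,1/4]$. Put
$$\mu=4\kappa^2,\qquad\eta=\frac1{8\mu},\qquad s=\frac{\delta}{2^{14}\kappa^3}.$$
Let $a_t=V_t-\psi(V_{t+1})\ge0$ and $\nu_t=\nu(V_{t+1})$, with $a_T=\nu_T=0$. For each starting date $r$ set
$$A^r_t=\sum_{u=r}^{t-1}a_u,\qquad U_t^r=\sum_{u=r}^{t-1}\nu_u,$$
$$\sigma_r=\min\{t\ge r:\ V_t-Z_t\le s\ \text{ or }\ A^r_{t+1}\ge s\ \text{ or }\ U^r_{t+1}\ge\eta\}.$$
Then $\sigma_r\le T$, and $A_t^r<s$ and $U_t^r<\eta$ for $r\le t\le\sigma_r$. Let
$$B_r=\{V_{\sigma_r}-Z_{\sigma_r}>s,\ A^r_{\sigma_r+1}\ge s\},\qquad p_t^r=P(B_r|\mathcal F_t).$$
On $B_r$, the supersolution consumes the amount $s$ before it comes close to the reward or accumulates much variance.

Let $\hat p^r$ be any adapted process with values in $[0,1]$ such that
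$$|\hat p_t^r-p_t^r|\le\frac1{4T},\qquad\hat p^r_{\sigma_r}=1_{B_r}. \tag{5}$$
Define $D^r_t=s\big[(\hat p_t^r)^2-\mu(\eta-U_t^r)\big]-A_t^r$ for $r\le t\le\sigma_r$, and $D_t^r=0$ otherwise. The improved process is
$$V_t'=V_t-\max_{r\le t}\,(D_t^r)^+. \tag{6}$$

**Theorem 4.2** *Let $V^0_t=1$ for $t<T$ and $V_T^0=Z_T$. Obtain $V^{k+1}$ from $V^k$ by (6) at the scale $\delta_k=\frac14(1-2^{-22}\kappa^{-3})^k$. Then, at every node,*
$$Y\le V^k\le Y+9\delta_k .$$

**Proof:** *Step 1: if $V$ is a supersolution, so is $V'$.*

We always have $D_t^r\le s$. If $V_t-Z_t\le s$ and $r\le t\le\sigma_r$, then $t=\sigma_r$ and $\hat p_t^r=0$, so $D_t^r\le0$. Hence $Z\le V'\le V$.

By monotonicity, $\psi(V'_{t+1})\le V_t-a_t$. It remains to show that $\psi(V'_{t+1})\le V_t-D_t^r$ for $r\le t\le\sigma_r$. We drop the index $r$.

If $t=\sigma$, then $D_t\le s-A_t\le a_t$ on $B$, and $D_t\le0$ off $B$. If $t<\sigma$, then $V'_{t+1}\le V_{t+1}-D_{t+1}$. By (5) and Lemma 4.1(i),
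$$\begin{aligned}\psi(V'_{t+1})&\le\psi(V_{t+1}-sp_{t+1}^2)+\frac s{2T}+s\mu(\eta-U_{t+1})+A_{t+1}\\&\le V_t-D_t+\frac sT+(2\kappa^2-\mu)s\nu_t\ \le\ V_t-D_t .\end{aligned}$$

*Step 2: a weighted error.* Put
$$F_{\delta,t}(y)=G_\delta(y)-\delta\big(5+3(T-t)/T\big).$$
Then $y-9\delta\le F_{\delta,t}(y)\le y-4\delta$, the slope in $y$ lies in $[\frac12,2]$, and $|\partial_\delta F_{\delta,t}|\le9$.

It suffices to prove $F_{\delta_k,t}(V_t^k)\le Y_t$ for all $k$ and $t$. This holds for $k=0$. So let $V$ be a supersolution with $W_t:=F_{\delta,t}(V_t)\le Y_t$ for all $t$. With $c=\delta/(8\kappa)$, Lemma 4.1(ii) gives
$$\psi(W_{t+1})\ge W_t-2a_t+2c\nu_t. \tag{7}$$

*Step 3: where $B_r$ is not very likely, the error is already small.* Fix $r$ and drop it from the notation. Put $s'=c\eta=64s$ and
$$L_t=W_t+s'(1-p_t)^2-cU_t+2A_t-2s,\qquad t\ge r .$$
We have $\nu(W_{t+1})\le4\nu_t$ and $8\kappa^2s'\le c$. Thus (7) and Lemma 4.1(i), applied after removing the constant from $W_{t+1}$, give $\psi(L_{t+1})\ge L_t$.

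We check that $L_\sigma\le Y_\sigma$ in each of the three possible cases.

- On $B$ we have $p_\sigma=1$, so $L_\sigma\le W_\sigma\le Y_\sigma$.
- If $V_\sigma-Z_\sigma\le s$, then $L_\sigma\le Z_\sigma+s+s'-4\delta\le Y_\sigma$.
- Otherwise $\sigma<T$, $A_{\sigma+1}<s$ and $U_{\sigma+1}\ge\eta$. By (7), $L_\sigma\le W_\sigma-2a_\sigma+c\nu_\sigma\le\psi(W_{\sigma+1})\le Y_\sigma$.

Since $Y_t\ge\psi(Y_{t+1})$, backward induction gives $L_r\le Y_r$. Consequently $W_r\le Y_r-2s$ wherever $p_r^r\le3/4$.

*Step 4.* If $\hat p_r^r<1/2$, then $p_r^r\le3/4$ and Step 3 applies. If $\hat p_r^r\ge1/2$, then $D_r^r\ge s/8$. In both cases
$$F_{\delta,r}(V_r')\le Y_r-s/16 .$$
Replacing $\delta$ by $(1-2^{-22}\kappa^{-3})\delta=\delta-s/256$ raises the left side by at most $9s/256$. This completes the induction. ■

## 5 The cost of nested simulation

We now run the iteration on a random tree, of which only a small part is ever generated.

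**Theorem 5.1** *If some admissible $\psi$ satisfies (L$_\beta$), then*
$$N_1(T,\varepsilon)\le(2T/\varepsilon)^{C\beta^6\log(2/\varepsilon)} .$$

**Proof:** We may assume $\beta\le KT$, because (L$_{KT}$) holds with $f=0$. Label the root by $S_0$, and label the children of each node by $n$ independent successors of its state.

For $n$ independent samples, the Dvoretzky–Kiefer–Wolfowitz inequality [16] states that the uniform error of the empirical distribution function exceeds $u$ with probability at most $2e^{-2nu^2}$. For laws on $[0,1]$ this error bounds the Wasserstein-1 distance. By (A2) and (1), with probability at least $5/6$, the value of $\rho_n$ at the children's values of $Y^*_{t+1}$ is within $\gamma$ of $\Psi_t(Y^*_{t+1})$ at every node.

By (A1), $\psi$ is nonexpansive in the maximum norm. On the event just described, the tree value of Section 4 therefore satisfies
$$|Y_0-Y_0^*|\le3\gamma T=\varepsilon/2 .$$

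Take $\kappa$ from Lemma 3.2, and choose $k\le C\beta^6\log(2/\varepsilon)$ with $9\delta_k\le\varepsilon/2$. For each iteration and each node, independently draw $J$ uniform root-to-leaf paths through that node. Let $\hat p_t^r$ be the fraction of these paths that lie in $B_r$. At $\sigma_r$ this fraction equals $1_{B_r}$.

Given the labels and the earlier iterations, Hoeffding's inequality bounds the probability that a given estimate violates (5) by $2e^{-J/(8T^2)}$. There are at most $2k(T+1)n^T$ estimates. Hence some $J\le(2T/\varepsilon)^C$ makes all of them correct with probability at least $5/6$. By Theorem 4.2, $|V_0^k-Y_0^*|\le\varepsilon$ with probability at least $2/3$.

To compute $V^{j+1}$ at one node, we need $V^j$ only on its $J$ paths and at the children of their nodes. These are at most $2nTJ$ nodes. Generate labels and paths only when they are first needed, and store them. Then $V_0^k$ requires at most $2T(2nTJ)^k$ calls. The nodes visited depend only on the auxiliary paths, so this is a nested simulation scheme. ■

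**Theorem 5.2** *Assume (A1) and (A2). For each $b\ge1$ there is a constant $C$, depending only on $b$ and $K_{4b}$, such that for all $T\ge1$ and $0<\varepsilon\le1/3$,*
$$\tfrac13\,e^{R_b(T,3\varepsilon)}\ \le\ N_b(T,\varepsilon)\ \le\ (2T/\varepsilon)^{C(1+R)^6\log(2/\varepsilon)},\qquad R=R_{24b}\big(T,(\varepsilon/2T)^C\big).$$
*The lower bound already holds for problems with terminal rewards only.*

**Proof:** The index is nonincreasing in its second argument, and $\theta/8\ge(\varepsilon/2T)^C$. The upper bound therefore follows from Lemma 3.1, Theorem 5.1 and scaling.

For the lower bound, take $\xi,\xi'$ with $|\Phi_0(\xi)-\Phi_0(\xi')|\ge3\varepsilon$. Run a scheme with $m$ calls on both problems, using the same random numbers. Each terminal state it generates has the law of $S_T$. The two outputs thus differ with probability at most $mP(\xi\neq\xi')$. If the scheme is correct on both problems, this probability is at least $1/3$. ■

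Call a function of $(T,\varepsilon)$ *polylogarithmic* if it is bounded by a polynomial in $\log(2T/\varepsilon)$. Call it *quasi-polynomial* if its logarithm is polylogarithmic.

**Corollary 5.3** *Under (A1) and (A2) the following statements are equivalent.*

1. *For every $b$, nested simulation solves the stopping problem at quasi-polynomial cost.*
2. *For every $b$, nested simulation evaluates $\Phi_0$ on terminal rewards at quasi-polynomial cost.*
3. *For every $b$, the index $R_b$ is polylogarithmic.*

Condition (L$_\beta$) can also be checked directly, as the following nonconvex example shows.

**Example 5.4** Let $u\in C^2(\mathbb R)$ satisfy $u(0)=0$ and $u'>0$. It may, for instance, be S-shaped. Define $\rho(X)$ by $Eu(X-\rho(X))=0$. In this example constants depend on $u$. Conditions (A1) and (A2) hold, and $\psi=\rho_n$ is admissible. For $x\in\mathcal X$ the vector $q(x)$ is proportional to $u'(x)$, so $H(x)\le CEx^2$.

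On $[-2,2]$ the ratio $u(z)/(zu'(z))$ lies between $(1+C|z|)^{-1}$ and $1+C|z|$. For $t\ge0$ we have $e^t-1\ge t+t^2/2$ and $1-e^{-t}\le t/(1+t/2)$. Together these give, for a sufficiently large $\lambda$,
$$u'(z)(e^{\lambda z}-1)\ge\lambda u(z)+z^2\qquad(|z|\le2).$$
Since $Eu(x)=0$, it follows that $\langle q(x),e^{\lambda x}\rangle-1\ge H(x)/C$. A multiple of $e^{10\lambda}-e^{\lambda y}$ on $[-10,10]$ therefore satisfies (4), with $\beta$ independent of $T$ and $\varepsilon$. Hence
$$N_1(T,\varepsilon)\le(2T/\varepsilon)^{C\log(2/\varepsilon)} .$$

## 6 Convex and concave generators

Let $\iota(T)$ be the least $\iota\ge1$ such that
$$|\rho(X)-EX|\le\iota\operatorname{Var}X+1/T\qquad\text{whenever }|X|\le1/\iota. \tag{8}$$
The minimum is attained by continuity, and $\iota(T)\le2T$. This index quantifies the distinction between first and second order risk aversion in [18].

To treat adaptive algorithms we hide the states. Call an algorithm **blind** if it sees only rewards, and refers to states only by their order of appearance. The next lemma is proved in Appendix A.

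**Lemma 6.1** *Take two problems with finite state spaces whose values differ by more than $2\varepsilon$. Suppose that, for every $m$ and every blind algorithm with $m$ calls, the laws of the two outputs are within total variation distance $m\alpha$. Then $N_1^{\rm ad}(T,\varepsilon)\ge1/(3\alpha)$.*

**Theorem 6.2** *Let $\rho$ satisfy (A1) and (A2) and be convex or concave. For $\varepsilon<1/4$,*
$$\tfrac13\,e^{\iota(T)/70}\le N_1^{\rm ad}(T,\varepsilon)\le N_1(T,\varepsilon)\le(2T/\varepsilon)^{C\iota(T)^6\log(2/\varepsilon)} .$$

**Proof:** *Upper bound.* Write $\iota=\iota(T)$ and let $\rho$ be convex. Then so is the function $\psi$ in (3). For $x\in\mathcal X$ put $q=q(x)$ and $u=(nq-1)/(2K\iota)$. Convexity and (8) give
$$\frac{H(x)}{2K\iota}-\langle q,x\rangle=\langle q,u-x\rangle\le\psi(u)\le\frac{H(x)}{4K\iota}+\frac2T .$$
Thus $H(x)\le4K\iota(\langle q,x\rangle+2/T)$. So (L$_\beta$) holds with $\beta=80K\iota$ and $f(y)=4K\iota(10-y)$ on $[-10,10]$. In the concave case use $-u$ and $f(y)=4K\iota(10+y)$. Now apply Theorem 5.1.

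*Lower bound.* The claim is trivial if $\iota(T)\le8$. Otherwise fix $8\le\iota<\iota(T)$ and take $X$ violating (8). By continuity we may assume that $X$ takes finitely many values. We may also assume
$$\pi:=\rho(X)-EX>\iota\operatorname{Var}X+1/T .$$
Indeed, in the opposite case we argue with $-\rho(-\,\cdot\,)$ and replace each terminal reward $\xi$ by $1-\xi$.

Let $M$ be the random walk that starts at $0$ and has independent steps distributed as $X-\rho(X)$. Put $\ell=\lceil1/\pi\rceil\le T$ and
$$\sigma=\ell\wedge\inf\{t:M_t\ge1/4\},\qquad\xi=(M_\sigma+1/2)^+\in[0,1].$$
Backward induction gives $\Phi_0(M_\sigma)=0$, so $\Phi_0(\xi)\ge1/2$.

If $\xi>0$, the martingale $M_t+t\pi$ reaches $1/4$ by time $\ell$. Its increments are bounded by $2/\iota$, and its total variance is at most $2/\iota$. Freedman's inequality [7] bounds the probability that a martingale with increments at most $c$ and total conditional variance at most $v$ reaches $a$ by $\exp(-a^2/(2v+2ca/3))$. Hence $P(\xi>0)\le e^{-\iota/70}$.

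Compare the terminal rewards $\xi$ and $0$. For the reward $0$, the calls of a blind algorithm are independent of the states. The two runs agree until a state with $\xi>0$ is generated. So Lemma 6.1 applies with $\alpha=e^{-\iota/70}$. Let $\iota\uparrow\iota(T)$. ■

**Examples 6.3**

1. Let $\rho(X)=\sup_c\,(c+Eu(X-c))$ be an optimized certainty equivalent [2]. Suppose that $u:\mathbb R\to\mathbb R$ is concave and nondecreasing, with $u(z)\le z$ everywhere and $u(z)\ge z-c_0z^2$ near $0$. Taking $c=EX$ shows that $\iota(T)$ is bounded. The cost is therefore polynomial in $T$ at each fixed accuracy.

2. Let $\rho$ be positively homogeneous, with $\pi=|\rho(X)-EX|>0$ for some $|X|\le1$. Testing (8) with $\pi X/(2\iota)$ gives $\iota(T)\ge\pi^2T/4$. The lower bound above used neither convexity nor (A2). So every law invariant coherent generator other than the expectation has cost exponential in $T$, for all algorithms.

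3. The constant $C$ depends only on $K$, so $\rho$ may vary with $T$. Mix the expectation with weight $1-a$ and a fixed average value at risk with weight $a$. The preceding test and Cauchy–Schwarz show that $\iota(T)$ has order $1+a^2T$. At fixed accuracy the cost is polynomial for $a=O(T^{-1/2})$, which is the scaling used in [20]. It is superpolynomial if $a^2T/\log T\to\infty$.

**Example 6.4** Without convexity, a bounded $\iota(T)$ does not make nested simulation efficient. Let $g$ be truncation to $[-\frac14,\frac14]$, and put
$$\rho(X)=EX+Eg(X-EX).$$
Then (A1) and (A2) hold, and $\iota(T)\le8$.

Consider a chain that in each period is absorbed with terminal reward $0$ or $1$, each with probability $p=1/(4\sqrt T)$. A surviving path pays $y\in[0.4,0.6]$. One backward step multiplies $y-\frac12$ by $1-4p^2$. Changing $y$ from $0.4$ to $0.6$ thus changes $\Phi_0$ by at least $0.15$. Survival has probability at most $e^{-\sqrt T/2}$, so $R_1(T,0.15)\ge\sqrt T/2$.

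## 7 Polynomial cost is impossible in general

Consider the convex generator
$$\rho(X)=\sup\big\{E[QX]-\tfrac14E|Q-1|:\ 0\le Q\le2,\ EQ=1\big\}. \tag{9}$$
Moving probability mass $m$ costs $m/2$, so $\rho(X)=EX$ whenever the range of $X$ has length at most $1/2$. Conditions (A1) and (A2) hold. By Theorem 6.2 and scaling,
$$N_b(T,\varepsilon)\le(2T/\varepsilon)^{C_b\log(2/\varepsilon)}\qquad\text{for every }b .$$

**Theorem 7.1** *For the generator (9), integers $k,\ell\ge1$, $T\ge k(2\ell+1)$ and $\varepsilon<32^{-k}/16$,*
$$N_1^{\rm ad}(T,\varepsilon)\ge\ell^k/3 .$$
*In particular, the optimal exponent of $T$ has order $\log(1/\varepsilon)$ as $\varepsilon\to0$, and no algorithm has cost polynomial in both $T$ and $1/\varepsilon$.*

**Proof:** *The chain.* Put $d=1/(4\ell)$ and $p=d/(1-d)$, so that $2p\le1/\ell$. There are $k$ blocks, followed by idle periods if necessary. Each block has a type in $\{0,1\}$. It consists of one initial period and $\ell$ rounds of two periods each.

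The first period of a round draws a *mark*. In a block of type $1$ the mark is $p$. In a block of type $0$ it is $0$ or $2p$ with equal probabilities. In the second period a *hit* occurs with probability equal to the mark. The next type is $1$ exactly if the block contains a hit.

Independently of all this, a *rescue* occurs with probability $1/2$ in the initial period of each block. Likewise, *ruin* occurs with probability $d$ in the second period of each round.

The only reward is terminal. It is $1$ if the first of these independent events is a rescue, and $0$ if it is ruin. If neither occurs, it is $(7+j)/8$, where $j$ is the type produced by the last block. We compare the two initial types.

*The values.* Suppose that at the end of a block the two next types have values $7/8\le y_0\le y_1\le1$. Within the block, all values before ruin then lie in $[3/4,1]$, as the following backward computation confirms.

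In periods without ruin, $\rho$ acts as the expectation. In the other periods, the optimizer in (9) moves the mass $d$ of ruin to the best outcomes at cost $d/2$, and moves nothing else. A first hit thus receives weight $2d$, $0$ or $3d$ for the marks $p$, $0$ or $2p$, respectively. The value before the $\ell$ rounds is therefore
$$y_1-\tfrac18-(y_1-y_0)(1-\alpha_j)^\ell,\qquad\alpha_1=2d,\quad\alpha_0=\tfrac32d,$$
where $j$ is the type of the block. The two values differ by at least
$$(y_1-y_0)\frac{\ell d}2(1-2d)^{\ell-1}\ge\frac{y_1-y_0}{16}.$$
The initial period maps a value $v$ to $(1+v)/2\ge7/8$. After $k$ blocks, the two initial values differ by at least $32^{-k}/8$.

*The information.* Rescue and ruin do not depend on the types and may be revealed. It therefore suffices to answer adaptive requests for the final type along paths of the simulation tree. We show that this can be done with the correct joint law while consulting the initial type with conditional probability at most $(2p)^k$ per request.

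Let $k=1$. On each request, sample the hit indicators on its path that have not yet been sampled, from their conditional laws with the marks integrated out. Marks at different nodes are independent. The first indicator sampled directly below a mark node is therefore a hit with probability $p$, whatever the type.

The new path leaves the previously inspected subtree only once. Hence at most one new indicator is not of this kind. Its conditional hit probability $\alpha$ lies in $[0,2p]$. With probability $1-2p$ declare no hit. Otherwise consult the type, and declare a hit with probability $\alpha/(2p)$. This proves the claim for $k=1$.

For $k>1$, the subtrees forming the last block are independent given their types. Apply the procedure just described to each of them. Each request then causes a request to the first $k-1$ blocks with probability at most $2p$, and the claim follows by induction.

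With common random numbers, the runs for the two initial types agree until that type is consulted. Lemma 6.1 therefore applies with $\alpha=(2p)^k\le\ell^{-k}$. ■

### Concluding remark

For the generators considered here, sensitivity to rare events decides whether non-adaptive nested simulation has quasi-polynomial cost. The bounds count simulator calls, and their constants are far too large for practical use. Two questions remain open. For nonconvex generators, an adaptive algorithm may be able to steer towards rare events, and we have not characterized its cost. We also do not know what happens without translation invariance.

## A Appendix

**Proof of Lemma 3.2:** Put $\tilde\nu(x)=\operatorname{Var}x+3200\beta/T$. Let $\lambda\ge0$ be the least number with $H\le\lambda^2\tilde\nu$ on $\{\operatorname{osc}x\le2\}$. It is finite because $H\le K$.

For $x\in\mathcal X$ write $m_j=\langle q(x),x^j\rangle$. From $0=\psi(x)=\int_0^1\langle q(rx),x\rangle\,dr$ and (2) we get $|Ex|\le\lambda\tilde\nu$. Using also $nq_i\le K$ and $|x|\le2$, we obtain
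$$|m_1|\le2\lambda\tilde\nu,\qquad m_2\le K(1+2\lambda)\tilde\nu, \tag{10}$$
$$m_2\ge Ex^2-2\sqrt{H\,Ex^2}\ge\tfrac12\operatorname{Var}x-2H. \tag{11}$$

Suppose that a smooth $\varphi$ satisfies (4) at $y=0$ in place of $f$, and that $|\varphi'|,|\varphi''|\le D$ on $[-2,2]$. Taylor's formula gives $H\le D(|m_1|+m_2/2)+\beta/T$. By (10) and the minimality of $\lambda$,
$$\lambda^2\le3KD(1+\lambda)+1/3200. \tag{12}$$
For $\varphi=\chi*f$ we may take $D=C\beta$. Thus $\lambda\le C\beta$ and $H\le C\beta^3\nu$, which gives (H1).

By translation invariance, (H2) follows once we find $w_0$, with $|w_0|,|w_0'|\le C\beta$, such that
$$\langle q(x),w_0(y+x)\rangle-w_0(y)\le-\frac{\operatorname{Var}x}{C\beta}+\frac{C\beta}T\qquad(|y|\le2,\ x\in\mathcal X). \tag{13}$$
We then take $w=w_0/(C\beta)$.

*Case $\lambda\le1/40$.* By (10) and (11),
$$\langle q,(y+x)^2\rangle-y^2=2ym_1+m_2\ge\tfrac12\operatorname{Var}x-(8\lambda+2\lambda^2)\tilde\nu\ge\tfrac14\operatorname{Var}x-\frac{800\beta}T .$$
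So we may take $w_0(y)=-y^2$ on $[-4,4]$, with a bounded smooth extension.

*Case $\lambda>1/40$.* Now (12) forces $D\ge1/C$ for every $\varphi$ as above. For $0<|z|\le2$ apply this to
$$\varphi(y)=\frac1z\int_0^z(\chi*f)(y+r)\,dr .$$
This is an average of translates of $f$ by at most $3$, so it satisfies (4) at $0$. With $\Delta_zf=f(\cdot+z)-f$, we have $\varphi'=\chi*\Delta_zf/z$ and $\varphi''=\chi'*\Delta_zf/z$. Cauchy–Schwarz yields
$$\int_{-3}^3(\Delta_zf)^2\ge z^2/C\qquad(|z|\le2). \tag{14}$$

Let $\chi_1$ be a fixed smooth probability density, supported in $[-6,6]$ and positive on $[-5,5]$. Put $g(r)=r-r^2/(4\beta)$ and
$$w_0(y)=\int\chi_1(u-y)\,g(f(u))\,du .$$
On $[0,\beta]$ we have $g'\in[\frac12,1]$ and
$$g(r')-g(r)=g'(r)(r'-r)-\frac{(r'-r)^2}{4\beta}.$$
For $|y|\le2$, inequalities (4) and (14) therefore give
$$\langle q,w_0(y+x)\rangle-w_0(y)\le-\frac H2-\frac{m_2}{C\beta}+\frac\beta T .$$
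Together with (11), this implies (13). ■

**Proof of Lemma 6.1:** Use the same state spaces for both problems. Attach to every successor state an independent uniform tag in $\{1,\dots,B\}$. Then rename the states at each date by a uniformly random permutation, carrying the rewards along. The values are unchanged. An algorithm that is correct for every problem is also correct on average over the permutations.

In $m$ calls, some tagged state is repeated with probability at most $m^2/B$. Until that happens, each new name is uniform among the unused names, independently of the underlying states and rewards. A blind algorithm can therefore imitate the given one by inventing the names. It follows that $1/3\le m\alpha+2m^2/B$. Let $B\to\infty$. ■

## References

[1] Belomestny, D. and G. N. Milstein, Monte Carlo evaluation of American options using consumption processes, Int. J. Theor. Appl. Finance 9 (2006).

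[2] Ben-Tal, A. and M. Teboulle, An old-new concept of convex risk measures: the optimized certainty equivalent, Math. Finance 17 (2007), 449–476.

[3] Bender, C., Gärtner, C. and N. Schweizer, Pathwise iteration for backward SDEs, arXiv:1605.07500.

[4] Broadie, M. and P. Glasserman, Pricing American-style securities using simulation, J. Econom. Dynam. Control 21 (1997), 1323–1352.

[5] Chen, N. and P. Glasserman, Additive and multiplicative duals for American option pricing, Finance and Stochastics 11 (2007), 153–179.

[6] Du, Y., Wang, S. and L. Huang, Provably efficient risk-sensitive reinforcement learning: iterated CVaR and worst path, ICLR 2023.

[7] Freedman, D. A., On tail probabilities for martingales, Ann. Probab. 3 (1975), 100–118.

[8] Goldberg, D. A. and Y. Chen, Polynomial time algorithm for optimal stopping with fixed accuracy, arXiv:1807.02227.

[9] Jacod, J. and A. N. Shiryaev, Limit Theorems for Stochastic Processes, Springer, Berlin, 2003 (2nd ed.).

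[10] Kazamaki, N., Continuous Exponential Martingales and BMO, Lecture Notes in Math. 1579, Springer, Berlin, 1994.

[11] Kearns, M., Mansour, Y. and A. Y. Ng, A sparse sampling algorithm for near-optimal planning in large Markov decision processes, Machine Learning 49 (2002), 193–208.

[12] Kolodko, A. and J. Schoenmakers, Iterative construction of the optimal Bermudan stopping time, Finance and Stochastics 10 (2006), 27–49.

[13] Krätschmer, V. and J. Schoenmakers, Representations for optimal stopping under dynamic monetary utility functionals, SIAM J. Financial Math. 1 (2010), 811–832.

[14] Kupper, M. and W. Schachermayer, Representation results for law invariant time consistent functions, Math. Financ. Econ. 2 (2009), 189–210.

[15] Laeven, R. J. A., Schoenmakers, J., Schweizer, N. and M. Stadje, Robust multiple stopping: a pathwise duality approach, arXiv:2006.01802.

[16] Massart, P., The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Ann. Probab. 18 (1990), 1269–1283.

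[17] Mortensen, O. and M. S. Talebi, On the sample complexity of discounted reinforcement learning with optimized certainty equivalents, arXiv:2605.21763.

[18] Segal, U. and A. Spivak, First order versus second order risk aversion, J. Econom. Theory 51 (1990), 111–125.

[19] Şen, B., Hu, Y. and D. Kuhn, Multistage conditional compositional optimization, arXiv:2604.14075.

[20] Stadje, M., Extending dynamic convex risk measures from discrete time to continuous time: a convergence approach, Insurance Math. Econom. 47 (2010), 391–404.

[21] Syed, Y. and G. Wang, Optimal randomized multilevel Monte Carlo for repeatedly nested expectations, ICML 2023.
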